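# Collapse of the Low-Rank Phase in Noisy Deep Matrix Factorization: A Sharp Depth-Dependent Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when gradient flow learns each mode of a low-rank matrix corrupted by Gaussian noise, for factorizations of depth $N\ge3$ whose width $k$ satisfies $\sqrt n\ll k\ll n$. With square factors and identity initialization, or at depth two, a spectral gap of any fixed size produces a low-rank phase lasting a positive fraction of the training time. We prove that in our regime no fixed gap does. The signal and almost all noise modes are learned at asymptotically the same time, which does not depend on the signal. Around this time, the learning times follow a semicircle law at scale $\sqrt{k/n}$. A signal eigenvalue separates from the semicircle if and only if its limiting position in the noisy target is at least $N-1$ times the noise edge. At or above this threshold we find the asymptotic length of its low-rank interval. Below it, the interval is negligible even compared with the time needed to fit the noise. The results hold however small the initialization is.

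## 1. Introduction

Gradient methods applied to a product of matrices tend to build the product one rank at a time [1, 2, 3, 4]. For a noisy low-rank target this suggests a denoising principle: the signal is fitted first, the noise much later, and training can be stopped in between. Chou, Gieshoff, Maly and Rauhut [5] located these low-rank intervals. Wang and Chou [6] gave spectral conditions for them to be nonempty, proved stability estimates under perturbations of the target, and asked for sharper results in concrete random models.

Both analyses use square factors initialized at multiples of the identity. The iterates then commute with the noisy target, and each eigenvalue follows its own scalar equation. The generalization theory of Lampinen and Ganguli [7] obtains the same decoupling by assuming that the initialization is aligned with the data. In these settings an eigenvalue $\lambda$ is learned at a time proportional to $1/\lambda$. A long low-rank phase therefore appears as soon as the signal leaves the noise spectrum, which happens at the Baik–Ben Arous–Péché (BBP) threshold [8].

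When the hidden width is smaller than the dimension, the identity initialization no longer commutes with the target. The flow has to find the signal directions while the noise is already enlarging the factors. We therefore ask:

> *How much stronger than the noise must a signal be to have its own low-rank phase, when the factorization has to find the signal directions?*

### 1.1. Main Contributions

Let $\gamma=k/n$. Normalize the noise edge to $1$, and let $\rho_m>1$ be the limit of the $m$-th outlying eigenvalue of the noisy target. Time is measured in units of $\alpha^{-(N-2)}$, where $\alpha$ is the initialization scale. Theorems 5.2 and 5.3 give the following.

*Collapse of the low-rank phase.* There is an explicit time $T_*$, depending only on $N$, such that the product is asymptotically zero at every fixed time before $T_*$ and has effective rank of order $k$ at every fixed time after it. This holds for every fixed signal-to-noise ratio above the BBP threshold, however large.

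*A semicircle law for learning times.* The modes are learned at times distributed according to a semicircle with center $T_*$ and radius $2\varsigma\sqrt\gamma$, for an explicit constant $\varsigma$.

*A sharp threshold at $N-1$.* If $\rho_m<N-1$, the $m$-th learning time sticks to the edge of the semicircle and the rank-$m$ interval has length $o(\sqrt\gamma)$. If $\rho_m\ge N-1$, this time is an outlier. The length of the interval is then asymptotic to an explicit integral
$$\Delta_m\asymp\big(\gamma\log^{3\rho_m/2}(1/\gamma)\big)^{\frac{N-2}{2(\rho_m-1)}}\gg\sqrt\gamma .$$

The threshold has a simple explanation. The flow performs power iteration on an internal clock $\ell$. The noise drives this clock to infinity in finite time, and about $e^{-(N-2)\ell}$ time remains when it reads $\ell$. A signal direction starts with weight $\gamma$ and overtakes the noise when $\gamma e^{2(\rho-1)\ell}\approx1$. It therefore gains time $\gamma^{(N-2)/(2(\rho-1))}$. This competes with random fluctuations of size $\gamma^{1/2}$, and the exponents agree at $\rho=N-1$.

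### 1.2. Related Work

*Decoupled dynamics.* The learning times in [1, 5, 6, 7] rest on alignment. Lampinen and Ganguli [7] observed numerically that randomly initialized deep networks lag behind aligned ones. Our results show that in narrow networks the discrepancy changes the ratios of the learning times, which all tend to one.

*Small initialization.* The comparison with power iteration appears in [4, 9], and finite-time escape from the origin at depth at least three is studied in [4, 10]. We use balancedness and the singular value equations from [2, 11], and rank preservation as in [12].

*High-dimensional dynamics.* At depth two the flow has a closed form, which has been combined with random matrix theory in [13, 14]. Martin, Bach and Biroli [14] show that alignment precedes learning, so that the $1/\lambda$ law holds from small random initialization. Dynamical BBP transitions in the spectra of weight matrices are studied in [15, 16, 17]. The transition found here concerns the learning times. We know of no earlier derivation of their semicircle law or of the threshold $N-1$.

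### 1.3. Organization

Section 2 describes the model. Section 3 analyzes a decoupled reference system. Section 4 shows that the flow follows this system through the successive recoveries of the leading modes. Section 5 proves the main theorems, Section 6 gives an example, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Deep Matrix Factorization

Fix $N\ge3$ and put $p=N-2$. Let $W=W_N\cdots W_1$, where $W_1\in\mathbb R^{k\times n}$, $W_N\in\mathbb R^{n\times k}$, and the other factors are $k\times k$. For a symmetric target $A$ we study
$$\dot W_j=-\alpha^{-p}\,\nabla_{W_j}\tfrac12\|W-A\|_F^2,\qquad W_j(0)=\alpha I,\tag{1}$$
where $I$ is the identity of the appropriate rectangular shape. The factor $\alpha^{-p}$ only fixes the unit of time. For $k=n$ this is the continuous-time form of the dynamics in [6].

Let $\sigma_1\ge\dots\ge\sigma_k$ be the leading singular values of $W$, and let $r(W)=\|W\|_*/\|W\|$ be its effective rank. The *learning times* are
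$$T_i=\inf\{t:\sigma_i(t)\ge1/2\}.$$

### 2.2. Noise Model

The target is $A=\widehat W+E$ with $\widehat W=\sum_{i\le L}\lambda_i\hat v_i\hat v_i^\top$. The numbers $\lambda_1>\dots>\lambda_L>1/2$ are fixed, and $(\hat v_i)$ is a uniformly random orthonormal frame. The noise $E$ is an independent GOE matrix with $\operatorname{Var}E_{ij}=(1+\mathbf 1_{i=j})/(4n)$. By rotation invariance, one may instead fix the signal and rotate the initialization at random. Other noise levels reduce to this one by scaling.

Let $\tilde\lambda_1\ge\dots\ge\tilde\lambda_n$ and $v_1,\dots,v_n$ be the eigenvalues and eigenvectors of $A$. The BBP threshold is $1/2$, and for $i\le L$,
$$\tilde\lambda_i\to\rho_i:=\lambda_i+\frac1{4\lambda_i}>1.$$
Let $L_*$ be the number of $i\le L$ with $\rho_i\ge N-1$. For $m\le L$ put $A_m=\sum_{i\le m}\tilde\lambda_iv_iv_i^\top$. We call the set
$$\mathcal I_m=\{t:\|W(t)-A_m\|\le1/4\}$$
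the *rank-$m$ interval*, and write $|\mathcal I_m|$ for its Lebesgue measure. Throughout, $n\to\infty$ with
$$\gamma=k/n\to0,\qquad k/\sqrt n\to\infty,\qquad 0<\alpha^p=o(\sqrt\gamma).\tag{2}$$

The constants $c,C>0$, and those implicit in $\asymp$, depend only on $N$ and the $\lambda_i$. The proofs use a small constant $\kappa>0$, fixed before $n\to\infty$. Constants in $O(\cdot)$ may also depend on $\kappa$. All estimates are for large $n$. A quantity is *negligible* if it is $O(\gamma^D)$ for every $D$.

### 2.3. Spectral Form of the Dynamics

Put $Y=\alpha^{-2}W_NW_N^\top$, with eigenvalues $s_1^2\ge s_2^2\ge\cdots$ and orthonormal eigenvectors $q_i$. Since $Y$ is analytic in $t$, these can be chosen piecewise analytic. For $i\le k$ set
$$R_i=q_i^\top Aq_i,\qquad \tau_i=s_i^{-p}/p.$$

**Lemma 2.1.** *The matrix $Y$ has rank $k$, $W=\alpha^NY^{N/2}$, and*
$$\dot Y=AY^{N/2}+Y^{N/2}A-2\alpha^NY^N,\tag{3}$$
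$$\dot\tau_i=\sigma_i-R_i,\qquad \sigma_i=(\alpha s_i)^N=\big(\alpha^p/(p\tau_i)\big)^{N/p}.\tag{4}$$
*Moreover, $\sigma_i\le\max\{\alpha^N,\|A\|\}$, and $\sum_{i\le k}R_i$ is nondecreasing.*

*Let $m\ge0$, suppose $s_1>\dots>s_{m+1}$ on a time interval, and put $P=I-\sum_{i\le m}q_iq_i^\top$. Any initial factorization $PYP=XX^\top$ with $X\in\mathbb R^{n\times(k-m)}$ extends to this interval so that*
$$\dot X=AXG^{p/2}-\alpha^NXG^{N-1}-\sum_{i\le m}s_i^2\,q_iq_i^\top AX\psi_i,\tag{5}$$
*where $G=X^\top X$ and $\psi_i=(s_i^p+G^{p/2})(s_i^2-G)^{-1}$. If $m\ge1$, then*
$$\dot q_m=(s_m^pP+X\psi_mX^\top)Aq_m-\sum_{i<m}q_i\dot q_i^\top q_m.\tag{6}$$

*Proof.* The flow preserves $W_{j+1}^\top W_{j+1}=W_jW_j^\top$ [11], so $WW^\top=(\alpha^2Y)^N$. As the loss decreases, the solution is global. The map $W_j\mapsto W_{N+1-j}^\top$ preserves (1), so $W$ is symmetric. Direct differentiation gives
$$\alpha^N\dot Y=(A-W)W+W(A-W).$$
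Since $W=(WY^+)Y$ with $WY^+$ bounded, this has the form $\dot Y=HY+YH^\top$, which preserves rank. The nonzero eigenvalues of $W$ therefore stay positive. This gives $W=\alpha^NY^{N/2}$ and (3). Testing (3) against $q_i$ gives (4), and (4) gives the bound on $\sigma_i$.

If $Q$ projects onto the range of $Y$, then $\dot Q=(I-Q)AY^{p/2}+Y^{p/2}A(I-Q)$. Hence
$$\frac d{dt}\sum_iR_i=2\operatorname{tr}\big(A(I-Q)AY^{p/2}\big)\ge0 .$$

For $i\le m$, eigenvector perturbation gives $\dot q_i=(s_i^N+Y^{N/2})(s_i^2-Y)^{+}Aq_i$. On the range of $P$, the operator acting on $Aq_i$ equals $s_i^pP+X\psi_iX^\top$. This proves (6). Finally, $Y_1=PYP$ satisfies $\dot Y_1=HY_1+Y_1H^\top$ with
$$H=PAY_1^{p/2}-\alpha^NY_1^{N-1}-\sum_{i\le m}q_i\dot q_i^\top .$$
The equation $\dot X=HX$ preserves the factorization, and inserting $\dot q_i$ turns it into (5). ∎

For comparison, when $k=n$ we have $R_i=\tilde\lambda_i$. By (4), the rank-$L$ interval then runs asymptotically from $1/(p\rho_L)$ to $1/p$ as $\alpha\to0$.

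## 3. Low-Rank Intervals of a Decoupled System

Write $\nu[\varphi]=\int\varphi(x)\,\nu(dx)$, and let $\mu$ be the semicircle law on $[-1,1]$. Define
$$Z(u)=\mu[e^{2ux}],\qquad T_*=\int_0^\infty Z(u)^{-p/2}du,\qquad \Delta_m=T_*-\int_0^\infty\big(Z(u)+\gamma e^{2\rho_mu}\big)^{-p/2}du,$$
$$f(x)=\frac p2\int_0^\infty e^{2ux}Z(u)^{-N/2}du,\qquad \varsigma^2=\mu[f^2]-\mu[f]^2 .$$
Laplace's method gives $Z(u)\sim e^{2u}/(2\sqrt\pi u^{3/2})$. Thus $T_*$ is finite, $f$ is finite and strictly increasing for $x<N/2$, and $\varsigma>0$.

Let $\mu_u=e^{2ux}\mu/Z(u)$. Its mean $g(u)=Z'(u)/(2Z(u))$ increases from $0$ to $1$. Log-convexity gives
$$Z(u+v)\ge Z(u)Z(v),\qquad\text{hence}\qquad\int_0^\ell Z^\theta\le C_\theta Z(\ell)^\theta\quad(\theta>0).\tag{7}$$

Put $h(u)=\sqrt\gamma\,Z(u)^{p/2}$ and $w_i(u)=\gamma e^{2\tilde\lambda_iu}/Z(u)$ for $i\le L$. Define clocks $\ell(t)$ and $\ell_i(t)$ by
$$t=\int_0^{\ell}Z^{-p/2}=\int_0^{\ell_i}\big(Z(1+w_i)\big)^{-p/2}.$$
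The lead $d_i=\ell_i-\ell$ is nonnegative and increasing. Outside integrals, $Z,g,h,w_i$ without an argument are evaluated at $\ell(t)$. As $\ell\to\infty$,
$$T_*-t\sim Z^{-p/2}/p=\sqrt\gamma/(ph).\tag{8}$$
In this section we assume $|\tilde\lambda_i-\rho_i|\le n^{-1/3}$, which Lemma 4.1 provides. In particular $w_i'/w_i=2(\tilde\lambda_i-g)\asymp1$ and $w_i\ge\gamma$.

**Lemma 3.1.** *For $m\le L_*$, let $t_m$ be the time at which $w_m(\ell_m)=\kappa^{-2}$.*

1. *For $m\le L_*$,*
$$\Delta_m\asymp\big(\gamma\log^{3\rho_m/2}(1/\gamma)\big)^{p/(2(\rho_m-1))}.\tag{9}$$
*Hence $\Delta_m\ge c\sqrt\gamma\log^{3/2}(1/\gamma)$, and $\Delta_{m+1}=o(\Delta_m)$ if $m<L_*$.*
2. *For $m\le L_*$, $|T_*-\Delta_m-t_m|\le C\kappa^p\Delta_m$. On $[0,t_m]$ we have $w_m\le C$ and $d_m=O(w_m)$.*
3. *For $L_*<i\le L$, $w_i+d_i=o(h)$ uniformly while $h\le1$.*
4. *If $m\le L_*$ and $T_*-t\asymp\Delta_m$, then $h\asymp\sqrt\gamma/\Delta_m=o(1)$, and $w_i+d_i=o(1)$ for $m<i\le L$.*

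*Proof.* **Size of $\Delta_m$.** Let $w_m(u_m)=1$. The asymptotics of $Z$ give
$$u_m\sim\frac{\log(1/\gamma)}{2(\rho_m-1)},\qquad Z(u_m)^{-p/2}\sim\big(\gamma(2\sqrt\pi u_m^{3/2})^{\rho_m}\big)^{p/(2(\rho_m-1))}.$$
Here $\tilde\lambda_m$ and $\rho_m$ are interchangeable because $n^{-1/3}\log(1/\gamma)\to0$. Let
$$\tilde\Delta_m=\int_0^\infty Z^{-p/2}\big[1-(1+w_m)^{-p/2}\big].$$
Substituting $u=u_m+v$, we obtain
$$Z(u_m)^{p/2}\tilde\Delta_m\to\int_{\mathbb R}e^{-pv}\big[1-(1+e^{2(\rho_m-1)v})^{-p/2}\big]dv\in(0,\infty).$$
Domination follows for $v>0$ from (7). For $v<0$ it follows because $w_mZ^{-p/2}$ has logarithmic derivative $2\tilde\lambda_m-Ng\ge c$. The same computation applies to $\Delta_m$. Thus $\tilde\Delta_m\sim\Delta_m$, and part 1 holds.

**Position of $t_m$.** We have
$$0\le T_*-\tilde\Delta_m-t_m\le\kappa^p\int_{u_m}^\infty Z^{-p/2}\le C\kappa^p\Delta_m .$$
By (8), $\ell(t_m)$ is within $C$ of $u_m$. Also $\ell_m(t_m)=u_m+O(1)$. So $w_m\le C$ and $d_m=O(1)$ on $[0,t_m]$.

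**Bounding $d_i$.** Whenever $w_i\le C$, the definition of the clocks gives
$$c\min\{d_i,1\}Z^{-p/2}\le\int_\ell^{\ell_i}\big(Z(1+w_i)\big)^{-p/2}\le\frac p2\int_0^\ell w_iZ^{-p/2}.\tag{10}$$
For $i\le L_*$ the right side is at most $Cw_iZ^{-p/2}$, which completes part 2.

For $i>L_*$ we have $\rho_i-1<p$, so $w_i\le C\gamma Z^{p-\eta}$ for some fixed $\eta\in(0,p/2)$. By (7), (10) and continuity, $d_i$ obeys the same bound while $h\le1$. In that range $\gamma Z^{p-\eta}\le\gamma^{\eta/p}h$. This is part 3. Part 4 follows from (8), parts 1–3, and $w_i/w_m=e^{-2(\tilde\lambda_m-\tilde\lambda_i)\ell}$. ∎

We next control the linearization around the noise trajectory. Fix $b$ with $1<b<\min\{\rho_L,3/2\}$. For a scalar-, vector- or matrix-valued measure on $[-b,b]$, set
$$\|\nu\|_b=\sup_{j\ge0}b^{-j}\|\nu[x^j]\| .$$
Multiplication by $x$ has norm at most $b$. Let
$$\mathcal L_\ell\nu=2(x-g(\ell))\nu+p\,x\mu_\ell\,\nu[1].$$

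**Lemma 3.2.** *The solution operator of $d\nu/d\ell=\mathcal L_\ell\nu$ is*
$$U(\ell,\ell_0)\nu=H_\ell+p\,x\mu_\ell\,h(\ell)\int_{\ell_0}^\ell\frac{H_u[1]}{h(u)}du,\qquad H_u=e^{2(u-\ell_0)x}\frac{Z(\ell_0)}{Z(u)}\nu .\tag{11}$$
*It satisfies $\|U(\ell,\ell_0)\|\le Ch(\ell)/h(\ell_0)$.*

*Proof.* The formula follows by differentiation, using $\mu_\ell'=2(x-g)\mu_\ell$ and $h'=pgh$. With $v=u-\ell_0$, (7) gives
$$\frac{\|H_u\|_b}{h(u)}\le e^{2bv}Z(v)^{-N/2}\frac{\|\nu\|_b}{h(\ell_0)} .$$
The function $e^{2bv}Z(v)^{-N/2}$ is bounded and integrable because $2b<N$. ∎

## 4. Spectral Dynamics under Gaussian Perturbations

### 4.1. The Initial Spectral Measure

Let $X_0$ be the $n\times k$ identity, so that $Y(0)=X_0X_0^\top$. Put
$$\nu_0=\sum_{j>L}X_0^\top v_jv_j^\top X_0\,\delta_{\tilde\lambda_j}-\mu I_k,\qquad \Xi=\gamma^{-1/2}\nu_0[f].$$
Let $F$ be the distribution function of the semicircle law on $[-2,2]$, with inverse $F^{-1}:[0,1]\to[-2,2]$.

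**Lemma 4.1.** *The following hold with probability tending to one.*

1. *$|\tilde\lambda_i-\rho_i|\le n^{-1/3}$ for $i\le L$, and $|\tilde\lambda_j|\le1+o(1)$ for $j>L$.*
2. *$\|\nu_0\|_b\le C\sqrt\gamma$.*
3. *The $i$-th largest eigenvalue of $\Xi$ is $-\varsigma F^{-1}(i/k)+o(1)$, uniformly in $i$.*
4. *After multiplying $X_0$ on the right by an orthogonal matrix, $\|\gamma^{-1/2}X_0^\top v_i-e_i\|\le\sqrt\gamma$ for $i\le L$.*

*Proof.* We use two facts, each valid with probability tending to one. The outliers lie within $n^{-1/2+\eta}$ of the $\rho_i$, for any fixed $\eta>0$ [18]. Also $\|E\|=1+o(1)$, and the spectral distribution of $E$ is within Kolmogorov distance $n^{-1/3}$ of $\mu$ [19]. Interlacing gives part 1 and transfers the last estimate to $A$, up to $L/n$.

The law of $A$ is orthogonally invariant. In its eigenbasis, $X_0$ is therefore distributed as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, where $\Gamma$ is a standard Gaussian $n\times k$ matrix independent of the eigenvalues. For diagonal $D$ and $y\ge1$, Bernstein's inequality and a $1/4$-net of the sphere give
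$$\mathbb P\big(\|\Gamma^\top D\Gamma-(\operatorname{tr}D)I\|>Cy\sqrt{nk}\,\|D\|\big)\le2e^{-yk}.\tag{12}$$
In particular $\Gamma^\top\Gamma/n=I+o(1)$.

**Moments.** Fix $b_0\in(1,b)$. Apply (12) with $y=j+1$ to the traceless part of $\operatorname{diag}(\tilde\lambda_i^j\mathbf 1_{i>L})$. The mean of this diagonal differs from $\mu[x^j]$ by at most $Cb_0^jn^{-1/3}$, and $n^{-1/3}=o(\sqrt\gamma)$. A union bound gives $\|\nu_0[x^j]\|\le C(j+1)b_0^j\sqrt\gamma$ for all $j$. This proves part 2.

**Spectrum of $\Xi$.** In the same way, $\Xi=\Gamma^\top D\Gamma/\sqrt{nk}+o(1)$, where $D$ is the traceless part of $\operatorname{diag}(f(\tilde\lambda_i)\mathbf 1_{i>L})$. The first $L$ rows of $\Gamma$ contribute $o(1)$. Given $\eta>0$, split the other rows into a bounded number of consecutive blocks $\Gamma_j$ of sizes $n_j$ proportional to $n$, on each of which $D$ is within $\eta$ of a constant $D_j$. By (12), $\Xi$ is within $C\eta$ of
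$$\sum_jD_j\sqrt{n_j/n}\;\frac{\Gamma_j^\top\Gamma_j-n_jI}{\sqrt{n_jk}} .$$
Each normalized Wishart matrix here has limiting spectral distribution $F$ [20] and norm at most $2+o(1)$ [21]. Its ordered eigenvalues are thus uniformly close to those of a GOE matrix with edge $2$. Both matrices are orthogonally invariant, so giving them the same eigenvectors couples them within $o(1)$ in norm. A linear combination of independent GOE matrices is a GOE matrix, and $\sum_jD_j^2n_j/n=\varsigma^2+O(\eta)$. Letting $\eta\to0$ proves part 3.

**Signal directions.** The numbers $v_i^\top X_0X_0^\top v_j$ are entries of a uniformly random projection of rank $k$. They have mean $\gamma\mathbf 1_{i=j}$ and variance at most $C\gamma^2/k$. Since $k^{-1/2}=o(\sqrt\gamma)$, Gram–Schmidt gives part 4. The rotation does not affect parts 2 and 3. ∎

From now on we fix a sequence of realizations satisfying Lemma 4.1. All remaining arguments are deterministic.

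### 4.2. Recovery of a Leading Mode

Let $\vartheta_i=\|(I-v_iv_i^\top)q_i\|$. We say that mode $i$ is *locked from time $t'$* if $s_{i+1}\le(1-c)s_i$ and $\sigma_i=\tilde\lambda_i+o(1)$ uniformly for $t\ge t'$, and
$$\sup_{t\ge t'}\vartheta_i+\int_{t'}^\infty\big(s_i^p\vartheta_i+\|\dot q_i\|\big)dt\quad\text{is negligible.}$$

**Lemma 4.2.** *Let $m\le L_*$, and suppose modes $1,\dots,m-1$ are locked from time $t_m$. Suppose that at time $t_m$*
$$\vartheta_m\le C\kappa,\qquad\tau_m\le C\kappa^p\Delta_m,\qquad\tau_{m+1}\ge c\Delta_m,\qquad\sigma_m=o(1).\tag{13}$$
*If $\kappa$ is small enough, mode $m$ is locked from a time $t_m'\le t_m+C\kappa^p\Delta_m$. On $[t_m,t_m']$ we have $\vartheta_m\le C\kappa$ and $s_{m+1}\le C\kappa s_m$.*

*Proof.* Put $a=(\rho_m-\rho_{m+1})/5$, with $\rho_{L+1}=1$. Work on the maximal interval starting at $t_m$ on which $s_m>s_{m+1}$ and $\vartheta_m<\sqrt\kappa$. Since $|\langle q_j,v_i\rangle|\le\vartheta_i$ for $j\ne i$, on this interval
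$$R_m\ge\tilde\lambda_m-a,\qquad R_{m+1}\le\tilde\lambda_{m+1}+a.$$

**Separation.** By (4), $\sigma_{m+1}\le\tilde\lambda_{m+1}+a$ throughout. Also $\tau_m$ decreases at rate at least $a$ until $\sigma_m=\tilde\lambda_m-2a$. This takes time at most $C\kappa^p\Delta_m$, and $\sigma_m$ never falls below that level again. Since $|\dot\tau_{m+1}|\le C$, we have $s_{m+1}/s_m\le C\kappa$ for a time $C\kappa^p\Delta_m$ after $t_m$. Afterwards the bounds on $\sigma_m$ and $\sigma_{m+1}$ give $s_{m+1}/s_m\le1-c$. Hence
$$s_m^pP\preceq s_m^pP+X\psi_mX^\top\preceq Cs_m^pP.$$

**Alignment.** Let $B=\sum_{j>m}(\tilde\lambda_m-\tilde\lambda_j)v_jv_j^\top$ and $V=(q_m^\top Bq_m)^{1/2}$. Put
$$\Theta=\sum_{i<m}\vartheta_i,\qquad\mathcal N=\sum_{i<m}\big(s_i^p\vartheta_i+\|\dot q_i\|\big).\tag{14}$$
Then $cV\le\vartheta_m\le C(V+\Theta)$ and $\|PAq_m+PBq_m\|\le C\Theta$. Since $Bq_m$ is orthogonal to $v_1,\dots,v_m$, we also have $\|PBq_m\|\asymp V$. Equation (6) now yields
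$$\dot V\le-cs_m^pV+C\mathcal N,\qquad\|\dot q_m\|\le Cs_m^pV+C\mathcal N.\tag{15}$$
The integral of $\mathcal N$ is negligible. So $\vartheta_m\le C\kappa$, and the maximal interval is $[t_m,\infty)$.

Once $\sigma_m\ge\tilde\lambda_m-2a\ge1$, we have $s_m^p\ge\alpha^{-p}$. By (2) and Lemma 3.1, $\Delta_m/\alpha^p\ge\log^{3/2}(1/\gamma)$. Thus $V$ is negligible after a further time $\kappa^p\Delta_m$, and integrating (15) gives the required integral bound. From then on $R_m=\tilde\lambda_m+o(1)$. The equation $\dot\sigma_m=Ns_m^p\sigma_m(R_m-\sigma_m)$ gives $\sigma_m=\tilde\lambda_m+o(1)$ after one more such period. ∎

### 4.3. Comparison with the Decoupled System

Put $t_0=0$. For $0\le m\le L_*$, *stage $m$* is the interval $[t_m,t_{m+1}]$, where $t_{L_*+1}$ is the time at which $h$ equals a small constant $\epsilon_0$. In stage $m$ we remove the top $m$ modes and use the factor $X$ of (5), with columns indexed by $m+1,\dots,k$. We start from $X_0$. The factor at the start of each later stage is chosen in the proof below.

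Define the matrix-valued measures
$$M=\frac1Z\sum_{j>m}X^\top v_jv_j^\top X\,\delta_{\tilde\lambda_j},\qquad M^\circ=\frac1Z\operatorname{diag}\Big(e^{2\ell_ix}\big(\mu+\gamma\mathbf 1_{i\le L}\delta_{\tilde\lambda_i}\big)\Big)_{m<i\le k},$$
where $\ell_i=\ell$ for $i>L$. Let $\nu=M-M^\circ$. A bar denotes restriction to $[-b,b]$, and $\flat$ denotes the principal submatrix on the indices $i>L_*$. We use the norm
$$\|\nu\|_w=\|\bar\nu\|_b+\sum_{m<i\le L}\|\nu(\{\tilde\lambda_i\})\|/w_i .$$
In this norm, multiplication by $x$ is bounded by $b_m=\max\{b,\tilde\lambda_{m+1}\}$. By Lemma 3.1, $\|\nu[1]\|\le C\|\nu\|_w$, $\|M^\circ\|_w=O(1)$ and $M^\circ[1]\succeq I$.

Write $K=M[1]^{p/2}$ and $K^\circ=M^\circ[1]^{p/2}$, and let a prime denote $d/d\ell$. Equation (5) becomes
$$M'=x(KM+MK)-2gM+\mathcal R.\tag{16}$$
The remainder $\mathcal R$ comes from the last two terms of (5) and from
$$G/Z-M[1]=Z^{-1}\sum_{i\le m}X^\top v_iv_i^\top X.\tag{17}$$
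By the definition of the clocks, $M^\circ$ solves (16) with $\mathcal R=0$.

**Theorem 4.3.** *For small $\kappa$ and small $\epsilon_0=\epsilon_0(\kappa)$, the hypotheses of Lemma 4.2 hold for every $1\le m\le L_*$. In all stages,*
$$\|\nu\|_w=O(h),\qquad\|\bar\nu^\flat-U(\ell,0)\nu_0^\flat\|_b=O(h^2)+o(h).\tag{18}$$

*Proof.* We prove the first estimate by induction on the stage. Choose $c_0$ so that $\|\nu\|_w\le c_0$ implies $M[1]\succeq I/2$. Lemma 4.1 gives $\|\nu\|_w=O(h)$ at time $0$.

**Propagation through a stage.** Suppose $\|\nu\|_w=O(h)$ at the start of stage $m$. Suppose also that, as long as $\|\nu\|_w\le c_0$,
$$\int\|\mathcal R\|_w\,\frac{d\ell}h=o(1).\tag{19}$$
Let $\omega=\sum_{m<i\le L}(w_i+d_i)$. By Lemma 3.1 and the exponential growth of the $w_i$, both $\sup\omega$ and $\int\omega\,d\ell$ are $O(1)$ over the stage. Also $M^\circ[1]=I+O(\omega)$ and $\|\bar M^\circ-\mu_\ell I\|_b=O(\omega)$.

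By the holomorphic functional calculus, $S\mapsto S^{p/2}$ has dimension-free bounds on its first two derivatives when the spectrum of $S$ lies in a fixed compact subset of $(0,\infty)$. Thus
$$K-K^\circ=\tfrac p2\bar\nu[1]+O\big((\omega+\|\nu\|_w)\|\nu\|_w\big).$$
Put $e=(\omega+\|\nu\|_w)\|\nu\|_w+\|\mathcal R\|_w$. Subtracting the two copies of (16), and using $w_i'=2(\tilde\lambda_i-g)w_i$, gives
$$\bar\nu'=\mathcal L_\ell\bar\nu+O(e),\qquad\big(\nu(\{\tilde\lambda_i\})/w_i\big)'=O(\|\bar\nu\|_b+e).$$
Apply Duhamel's formula and Lemma 3.2 to the first equation. Then integrate the second, using $\int_0^\ell h\le Ch(\ell)$. For $\phi=\|\nu\|_w/h$ we obtain
$$\phi\le O(1)+O\Big(\int(\omega+\|\nu\|_w)\,\phi\,d\ell\Big).$$
By Grönwall's inequality, $\phi=O(1)$ as long as $\|\nu\|_w\le c_0$ and $\int\|\nu\|_w\,d\ell\le1$. For small $\epsilon_0$, both conditions persist while $h\le\epsilon_0$.

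**Removing mode $m$.** Consider the end $t_m$ of stage $m-1$. The earlier modes are locked, because $t_{m-1}'<T_*-\Delta_{m-1}/2<t_m$ when $m\ge2$. So (17) is negligible. By Lemma 3.1(4), $h=o(1)$ and
$$G/Z=\operatorname{diag}\big(\Lambda,1+o(1),\dots,1+o(1)\big)+O(h),\qquad\Lambda=(1+\kappa^{-2})\frac{Z(\ell_m)}{Z(\ell)}.$$
Here $\kappa^{-2}\le\Lambda=O(1)$. The top eigenvector of $G$ is therefore $e_m+O(h)$. Let $\Omega$ be the plane rotation taking $e_m$ to it. Then $X\Omega=(s_mq_m,X_{\rm new})$, and we begin stage $m$ with $X_{\rm new}$.

Relative to the splitting into the first column and the rest, the off-diagonal blocks of $\Omega$ and of $M$ are $O(h)$. The diagonal blocks of $\Omega$ are $I+O(h^2)$. Consequently,
$$\text{the retained block of }M\text{ changes by }O(h^2)\text{ in }\|\cdot\|_w.\tag{20}$$
In particular $\|\nu\|_w=O(h)$ at the start of stage $m$.

With $X=X_{\rm new}$, introduce
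$$\beta=\sum_{j>m}\langle q_m,v_j\rangle^2\delta_{\tilde\lambda_j},\qquad\xi=Z^{-1/2}\sum_{j>m}\langle q_m,v_j\rangle X^\top v_j\,\delta_{\tilde\lambda_j}.$$
These are the other blocks of $\Omega^\top M\Omega$, normalized and with the atom at $\tilde\lambda_m$ deleted. Hence $\beta=\mu_{\ell_m}/(1+\kappa^{-2})+O(h)$, and at time $t_m$
$$\|\beta\|_w\le2\kappa^2,\qquad\|\xi\|_w=O(h).\tag{21}$$
Moreover $s_m^2\sim\Lambda Z$, $s_{m+1}^2\sim Z$ and $Z^{-p/2}\asymp\Delta_m\gg\alpha^p$. Thus (13) holds. Lemma 4.2 applies, and in particular stage $m$ is well defined.

**Bounding $\mathcal R$.** It remains to prove (19). The term $\alpha^NXG^{N-1}$ contributes $O(\alpha^NZ^{N/2})$ to $\mathcal R$. Since $Z\le\gamma^{-1/p}$, its contribution to (19) is
$$O\big(\alpha^N\gamma^{-1/2-1/p}\big)=O\big((\alpha^p/\sqrt\gamma)^{N/p}\big)=o(1).$$
This settles stage $0$.

For a locked mode $i$, we have $\|X^\top v_i\|\le\vartheta_i\|X\|$ and $s_i^2\|\psi_i\|\le Cs_i^p$. Also $\|q_i^\top AX\|=\|q_i^\top(A-\tilde\lambda_i)X\|\le C\vartheta_i\|X\|$. The weights are at least $\gamma$, and $d\ell\le Cs_i^p\,dt$. So this mode contributes $O(\gamma^{-1}\int s_i^p\vartheta_i\,dt)$ to $\int\|\mathcal R\|_w\,d\ell$, which is negligible.

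We are left with mode $m$ on $[t_m,t_m']$. There $h\asymp h(t_m)$, $\omega=o(1)$ and $\|M\|_w\le C$. Write $s=s_m$ and $\psi=\psi_m$. Lemma 4.2 gives $\|G\|\asymp Z\le C\kappa^2s^2$ and $\|\psi\|\le Cs^{p-2}$. Since $X^\top q_m=0$,
$$z:=Z^{-1/2}X^\top Aq_m=\xi[x-\tilde\lambda_m]+O(\Theta),\qquad\langle q_m,v_m\rangle Z^{-1/2}X^\top v_m=-\xi[1]+O(\Theta).\tag{22}$$
Equations (5) and (6) give, up to errors of norm $C\gamma^{-1}\mathcal N$ from the locked modes,
$$\dot\beta=2s^p(x-R_m)\beta+2Z\,z^\top\psi\,\xi,$$
$$\dot\xi=s^p(x-R_m)\xi+ZM\psi z-s^2\beta\,\psi z+\big(xG^{p/2}-\alpha^NG^{N-1}-gZ^{p/2}\big)\xi .$$
Here $R_m-b_m\ge c$, $\alpha^N\|G\|^{N/2}\le C$, and the weights $w_i$ increase. The upper right derivatives of the norms therefore satisfy
$$\frac d{dt}\|\beta\|_w\le-cs^p\|\beta\|_w+Cs^p\|\xi\|_w^2+C\gamma^{-2}\mathcal N,$$
$$\frac d{dt}\|\xi\|_w\le-\big(c-C\kappa-C\|\beta\|_w\big)s^p\|\xi\|_w+C\gamma^{-2}\mathcal N.$$
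For small $\kappa$, (21) and a continuity argument give
$$\|\beta\|_w\le3\kappa^2,\qquad\sup\|\xi\|_w+\int s^p\|\xi\|_w\,dt=O(h).$$

The term $i=m$ of (5) contributes $-s^2(\psi z\xi^\top+\xi z^\top\psi)\,dt$ to $\mathcal R\,d\ell$. By (22), this term and the term $i=m$ of (17) contribute at most $C\int s^p\|\xi\|_w^2\,dt=O(h^2)$ in total, up to a negligible error. After division by $h$ this is $o(1)$. This proves (19) and closes the induction.

**The noise block.** We now know that $\|\nu\|_w=O(h)$. We claim that the atoms of $\nu^\flat$ at the outliers are $O(h^2)$. For $i>L_*$ this follows from $w_i=o(h)$. For $m<i\le L_*$, the matrix $M(\{\tilde\lambda_i\})/w_i$ is positive semidefinite of rank one and lies within $O(h)$ of $e^{2\tilde\lambda_id_i}e_ie_i^\top$. Its $\flat$ block is therefore $O(h^2)$, which proves the claim.

Since $M^\circ$ is diagonal, the linearization of (16) at $M^\circ$ acts separately on the $\flat$ block. On that block, Lemma 3.1(3) gives $M^{\circ\flat}[1]=I+o(h)$ and $\bar M^{\circ\flat}=\mu_\ell I+o(h)$. Taylor's formula yields
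$$(\bar\nu^\flat)'=\mathcal L_\ell\bar\nu^\flat+O(h^2+\|\mathcal R\|_w).$$
By (20), the jump at $t_m$ is $O(h(t_m)^2)=o(h(t_m))$. Lemma 3.2, (7) and (19) give the second estimate in (18). ∎

## 5. The Instability of Implicit Regularization

Put $S_i=T_*+\varsigma\sqrt\gamma\,F^{-1}(i/k)$. For fixed $\epsilon\le\epsilon_0$, let $t_\epsilon$ be the time at which $h=\epsilon$. Modes $1,\dots,L_*$ are locked by then. Below, the constants in $O(\cdot)$ do not depend on $\epsilon$, and $n$ is large depending on $\epsilon$.

**Lemma 5.1.** *Uniformly for $L_*<i\le k$,*
$$t_\epsilon+\tau_i(t_\epsilon)=S_i+O(\epsilon\sqrt\gamma).\tag{23}$$
*Uniformly for $t\ge t_\epsilon$,*
$$\sum_{i\le k}|R_i(t)-1|=o(k).\tag{24}$$

*Proof.* At $t_\epsilon$ we have $\ell\to\infty$ and $g\to1$. Evaluate (11) on the function $1$, with $\ell_0=0$. The first term is at most $C\epsilon e^{2b\ell}Z^{-N/2}=o(1)$. The second is $2\epsilon\Xi^\flat+o(1)$, by the definition of $f$. Theorem 4.3 therefore gives
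$$G/Z=I+2\epsilon\Xi^\flat+O(\epsilon^2),\qquad\frac1pG^{-p/2}=\frac{\sqrt\gamma}{p\epsilon}I-\sqrt\gamma\,\Xi^\flat+O(\epsilon\sqrt\gamma).$$
The eigenvalues of the last matrix are the $\tau_i$ with $i>L_*$. Now (23) follows from (8), Lemma 4.1(3) and interlacing.

For any fixed $\epsilon'<\epsilon$, at time $t_{\epsilon'}$ both $G/Z$ and $X^\top AX/Z$ equal $I+O(\epsilon')$. Hence $\sum_iR_i\ge k(1-O(\epsilon'))$ at that time. This sum is nondecreasing and $\epsilon'$ is arbitrary, so $\sum_iR_i\ge k-o(k)$ for $t\ge t_\epsilon$. On the other hand,
$$R_i\le1+o(1)+C\sum_{j\le L}\langle q_i,v_j\rangle^2.\tag{25}$$
Thus $\sum_i(R_i-1)_+=o(k)$, and (24) follows. ∎

**Theorem 5.2 (Learning times).** *Let $N\ge3$, and consider the flow (1) for the model of Section 2.2 under (2). The following hold, with $o(1)$ denoting convergence to zero in probability.*

1. *If $m\le L$ and $\rho_m\ge N-1$, then $T_m=T_*-(1+o(1))\Delta_m$, where $\Delta_m\gg\sqrt\gamma$ satisfies (9).*
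2. *For every fixed $\eta>0$, uniformly for $L_*<i\le(1-\eta)k$,*
$$T_i=T_*+\varsigma\sqrt\gamma\,\big(F^{-1}(i/k)+o(1)\big).$$
*In particular, if $m\le L$ and $\rho_m<N-1$, then $T_m=T_*-(2\varsigma+o(1))\sqrt\gamma$.*

*Proof.* In stage $m$ we have $s_{m+1}^2=\|G\|=O(Z)$ and $\alpha^pZ^{p/2}\le\alpha^p/\sqrt\gamma$. Thus
$$\sigma_{m+1}=o(1)\quad\text{throughout stage }m.\tag{26}$$
For $m\le L_*$ it follows that $t_m\le T_m\le t_m'$. Lemmas 3.1 and 4.2 give $|T_*-\Delta_m-T_m|\le C\kappa^p\Delta_m$. Since $\kappa$ is arbitrary, part 1 holds. We now fix $\kappa$.

**Typical modes.** Let $J=[t_\epsilon,T_*+3\varsigma\sqrt\gamma]$, whose length is at most $C\sqrt\gamma/\epsilon$. Call $i>L_*$ *good* if $\int_J|R_i-1|\,dt\le\epsilon\sqrt\gamma$. By (24), all but $o(k)$ indices are good.

As long as $\tau_i\ge\epsilon\sqrt\gamma$, (2) and (4) give $\sigma_i=o(1)$ and $\dot\tau_i=-R_i+o(1)$. By (23), a good $\tau_i$ therefore first reaches $\epsilon\sqrt\gamma$ at a time $S_i+O(\epsilon\sqrt\gamma)$. Equation (4) also gives, almost everywhere,
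$$\frac d{dt}\big|\tau_i-\alpha^p/p\big|\le-|\sigma_i-1|+|R_i-1|.$$
So the integral of $|\sigma_i-1|$ over the rest of $J$ is at most $2\epsilon\sqrt\gamma$. For good $i$ we conclude that
$$T_i=S_i+O(\epsilon\sqrt\gamma),\qquad\int_J\big|\sigma_i-\mathbf 1_{t\ge S_i}\big|\,dt=O(\epsilon\sqrt\gamma).\tag{27}$$

**The first remaining mode.** Let $j=L_*+1$. Consider the period from $t_\epsilon$ until $\tau_j$ reaches $\epsilon\sqrt\gamma$ or $t$ reaches $T_*$. On it, $\int\|G\|^{p/2}dt\le C\epsilon^{-2}$, and $s_j$ changes by a factor bounded in terms of $\epsilon$.

For $L_*<i\le L$, at time $t_\epsilon$ we have $\|X^\top v_i\|^2=O(w_iZ)=o(s_j^2)$. By (5) and Grönwall's inequality, $\|X^\top v_i\|=o(s_j)$ over the whole period, the locked terms being negligible. Hence $\langle q_j,v_i\rangle=o(1)$. The same holds for $i\le L_*$ because those modes are locked. By (25), $R_j\le1+o(1)$. Then (4) and (23) give
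$$T_j\ge T_*-2\varsigma\sqrt\gamma-O(\epsilon\sqrt\gamma).$$

The $T_i$ are nondecreasing in $i$, all but $o(k)$ indices are good, and $F^{-1}$ is uniformly continuous. The last bound and (27) therefore give $T_i=S_i+O(\epsilon\sqrt\gamma)$ for all $L_*<i\le(1-\eta)k$. Letting $\epsilon\to0$ proves part 2. ∎

The next theorem translates this into the behavior of the product at all times.

**Theorem 5.3 (Low-rank intervals).** *In the setting of Theorem 5.2, the following hold in probability.*

1. *The nuclear norm satisfies*
$$\sup_{t\ge0}\left|\frac{\|W(t)\|_*}k-F\Big(\frac{t-T_*}{\varsigma\sqrt\gamma}\Big)\right|\to0.$$
2. *For fixed $\eta>0$, $\sup_{t\le T_*-\eta}\|W(t)\|\to0$. Uniformly for $t\ge T_*+2\varsigma\sqrt\gamma$, $r(W(t))\ge(1-o(1))k/\rho_1$.*
3. *For every $m\le L$,*
$$|\mathcal I_m|=\begin{cases}(1+o(1))\Delta_m\gg\sqrt\gamma,&\text{if }\rho_m\ge N-1,\\[2pt] o(\sqrt\gamma),&\text{if }\rho_m<N-1.\end{cases}$$

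*Proof.* **The profile.** Let $\varphi(t)=F((t-T_*)/(\varsigma\sqrt\gamma))$ and take $\epsilon$ small. For $t\le t_\epsilon$ we have $\varphi=0$, and (26) gives $\|W\|_*=o(k)$. For $t\ge t_\epsilon$, (24) shows that the nondecreasing function
$$\mathcal E(t)=k^{-1}\big(\|A\|_F^2-\|A-W\|_F^2\big)=k^{-1}\sum_i(2\sigma_iR_i-\sigma_i^2)$$
equals $1-k^{-1}\sum_i(1-\sigma_i)^2+o(1)$.

By (27), $\int_J|\mathcal E-\varphi|\,dt=O(\epsilon\sqrt\gamma)$. Average over the preceding time interval of length $\sqrt{\epsilon\gamma}$ and use monotonicity. This gives $\mathcal E\ge\varphi-O(\sqrt\epsilon)$ on $J$; near $t_\epsilon$ the bound follows instead from $\varphi=0$ and $\mathcal E(t_\epsilon)=o(1)$. Monotonicity extends it beyond $J$, where $\varphi=1$. Hence, for all $t\ge t_\epsilon$,
$$\sum_i(1-\sigma_i)^2\le k\big(1-\varphi(t)+O(\sqrt\epsilon)\big).$$

At time $t$, the good indices whose $\tau_i$ has not yet reached $\epsilon\sqrt\gamma$ number $k(1-\varphi(t)+O(\epsilon))$, and they have $\sigma_i=o(1)$. The other $k(\varphi(t)+O(\epsilon))$ indices therefore satisfy
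$$\sum(1-\sigma_i)^2=O(\sqrt\epsilon\,k).\tag{28}$$
By Cauchy–Schwarz, $\|W\|_*/k=\varphi+O(\epsilon^{1/4})$. This proves part 1. Part 2 follows from part 1, (26) and $\|W\|\le\|A\|\to\rho_1$.

**Upper bound on $|\mathcal I_m|$.** If $t\in\mathcal I_m$, Weyl's inequality gives $\sigma_m>1/2$ and $\sigma_{m+1}\le1/4$. Fix $\eta>0$ and take $\epsilon$ small depending on $\eta$. By (28), at every time $t\ge T_*-(2\varsigma-\eta)\sqrt\gamma$ a positive fraction of the $\sigma_i$ exceed $1/2$. Thus
$$\mathcal I_m\subset\big[T_m,\;T_*-(2\varsigma-\eta)\sqrt\gamma\big].$$
Theorem 5.2 gives both upper bounds.

**Lower bound on $|\mathcal I_m|$.** Let $m\le L_*$. On $[t_m',t_{m+1}]$ the first $m$ modes are locked and (26) holds, so $\|W-A_m\|=o(1)$. This interval has length at least $(1-C\kappa^p)\Delta_m$, and $\kappa$ is arbitrary. ∎

*Remark.* If also $k(\alpha^p/\sqrt\gamma)^{N/p}\to0$, the argument for (26) shows that $W-A_m\to0$ in nuclear norm on $[t_m',t_{m+1}]$. Then $r(W)-r(A_m)\to0$, so this is also a low-rank interval in the sense of [5, 6].

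## 6. An Illustration

In terms of the noiseless eigenvalues, the condition $\rho_m\ge N-1$ reads
$$\lambda_m\ge\tfrac12\big(N-1+\sqrt{N(N-2)}\big).$$
The right side would equal the BBP threshold $1/2$ at $N=2$. It is approximately $1.87$, $2.91$ and $8.97$ at depths $3$, $4$ and $10$.

Take the spectrum $(10,5,1)$ used in [6], with noise edge $1$. Then $\rho=(10.025,\,5.05,\,1.25)$. With square factors, all three low-rank intervals occupy a positive fraction of the training time at every depth. Under (2), all three fractions tend to zero. The rank-one interval is longer than the window in which the noise is fitted exactly when $N\le11$, and the rank-two interval exactly when $N\le6$. The rank-three interval, where the whole signal has been fitted, is negligible compared with that window for every $N\ge3$.

## 7. Conclusion

For deep factorizations of width $\sqrt n\ll k\ll n$, a fixed spectral gap does not protect the low-rank phase from Gaussian noise. The noise sets the time at which learning occurs, the learning times follow a semicircle law, and a signal mode separates from it exactly when $\rho_m\ge N-1$. Reducing the initialization does not change these conclusions, and increasing the depth raises the threshold.

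The results concern gradient flow, a symmetric target with distinct signal eigenvalues, and identity initialization. We do not quantify the step size needed to transfer them to gradient descent. Below the threshold we prove that the low-rank interval is short, without claiming that it is empty. The threshold at a fixed ratio $k/n$, and the behavior from independent Gaussian factors, are left open.
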